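\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\def\X{{\mathbf X}}
\def\Y{{\mathbf Y}}
\def\E{{\mathbf E}}
\def\D{{\mathbf D}}
\def\U{{\mathbf U}}
\def\V{{\mathbf V}}
\def\Z{{\mathbf Z}}
\def\dd{{\mathbf d}}
\def\vv{{\mathbf v}}
\def\w{{\mathbf w}}
\def\G{{\boldsymbol\Gamma}}
\def\OB{{\mathcal O}_{\mathcal B}^*}
\def\pat{{\scriptscriptstyle\mathbf P}}
\def\str{{\scriptscriptstyle\mathbf S}}
\DeclareMathOperator{\sign}{sign}

\title{Adversarial Stability of the Layered Basis Pursuit --\\ A Short Proof via Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small perturbations can change the decision of a convolutional neural network (CNN). For signals that follow a multi-layer sparse model, Romano, Aberdam, Sulam and Elad proved that the Layered Basis Pursuit classifier withstands all perturbations below an explicit level. Their proof rests on a chain of recovery theorems that ends in Tropp's analysis of $\ell_1$ minimization. We replace this chain with one observation: clipping a vector to a suitable box around the true representation lowers the Basis Pursuit objective. This is checked by expanding a square, and needs no optimality conditions, dual certificate, matrix inverse or uniqueness argument. We obtain a self-contained proof of the theorem with its original constants, and also prove its companion for the Layered Thresholding.
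\end{abstract}

\section{Introduction}

Deep classifiers are accurate on clean data, yet an adversary can often mislead them by a barely visible change of the input \cite{szegedy,goodfellow}. One way to obtain guarantees against such attacks is to assume that the data has structure. The multi-layer convolutional sparse coding (ML-CSC) model is well suited to this purpose, since the forward pass of a CNN is one of its pursuit algorithms \cite{PRE}.

Romano et al.\ \cite{RASE} used this model to compare two architectures: the Layered Thresholding (L-THR), which is the forward pass, and the Layered Basis Pursuit (L-BP), which solves an $\ell_1$-penalized least-squares problem in each layer. Their central result is a stability theorem for the L-BP whose sparsity condition does not involve the sizes of the coefficients. The substance of this theorem is that each Basis Pursuit (BP) stage selects no false atoms and makes a small error in every entry. This fact is imported from \cite[Theorem 12]{PRE}, which iterates \cite[Theorem 19]{PSE}. The latter verifies the Exact Recovery Condition, bounds the error of a least-squares estimate, and then invokes Tropp's theorem \cite{tropp,troppcorr}.

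In this paper we prove the fact directly. Take any vector, erase its entries outside the true support, and clip the others to within a distance $r$ of their true values. For a suitable $r$ this lowers the BP objective, unless the vector did not move. Hence no minimizer moves, which is exactly the claim. The rest is an induction over the layers, and no result from the literature is needed.

Section \ref{sec:setup} fixes the model. Section \ref{sec:shallow} presents the clipping lemma for one layer and relates it to earlier arguments. Section \ref{sec:deep} gives the stability theorems for the L-BP and the L-THR, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

\section{Background and problem setup}\label{sec:setup}

\subsection{Convolutional sparse coding}

A CSC signal has the form $\X=\D\G$, where $\G$ is sparse and the atoms (columns) $\dd_j$ of $\D$ are shifts of a few short filters of unit $\ell_2$ norm. We observe $\Y=\X+\E$, with $\E$ chosen by an adversary. The mutual coherence is $\mu(\D)=\max_{j\ne l}|\dd_j^T\dd_l|$.

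Following \cite{PSE,PRE}, noise and sparsity are measured on local windows, called \emph{patches} in the signal and \emph{stripes} in the representation. We use only their defining properties. Each atom is supported in one patch. The atoms that overlap a given atom, itself included, have their indices in one stripe. We write $\|\cdot\|_{2,\infty}^\pat$ for the largest $\ell_2$ norm of a patch, and $\|\cdot\|_{0,\infty}^\pat$ and $\|\cdot\|_{0,\infty}^\str$ for the largest number of non-zeros in a patch and in a stripe. A fully connected dictionary is the case of a single patch and a single stripe.

Let $T$ be the support of $\G$, put $k=\|\G\|_{0,\infty}^\str$ and $\mu=\mu(\D)$, and let $\|\E\|_{2,\infty}^\pat\le\epsilon$. The usual coherence estimate says that every $\vv$ supported in $T$ with $\|\vv\|_\infty\le r$ satisfies
\begin{equation}\label{eq:coh}
\big|\dd_j^T(\D\vv\pm\E)-v_j\big|\ \le\
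\begin{cases}
\epsilon+(k-1)\mu r, & j\in T,\\
\epsilon+k\mu r, & j\notin T.
\end{cases}
\end{equation}
Indeed, the expression on the left is $|\pm\dd_j^T\E+\sum_{l\in T\setminus\{j\}}(\dd_j^T\dd_l)v_l|$. The first term is at most $\epsilon$ in magnitude, since $\dd_j$ is a unit vector supported in a patch. The sum has at most $k$ non-zero terms, or $k-1$ if $j\in T$, each of magnitude at most $\mu r$.

\subsection{Multi-layer CSC}

An ML-CSC signal $\X=\G_0$ satisfies $\G_{i-1}=\D_i\G_i$ for $1\le i\le K$, where each $\D_i$ is a convolutional dictionary. The patches of $\G_{i-1}$ and the stripes of $\G_i$ are those of $\D_i$; the patches of $\G_K$ may be any windows that cover it. The label $y\in\{\pm1\}$ of $\X$ is the sign of $f(\G_K)=\w^T\G_K+\omega$. The margin $\OB$ is the smallest value of $yf(\G_K)$ over the data, so each signal under consideration has $yf(\G_K)\ge\OB$.

\begin{defn}[L-BP and L-THR \cite{PRE,RASE}]
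Both classifiers start from $\hat\G_0=\Y$, compute $\hat\G_1,\dots,\hat\G_K$ in turn, and return $\sign f(\hat\G_K)$. The L-BP takes
\[
\hat\G_i\in\arg\min_{\V}\ \xi_i\|\V\|_1+\tfrac12\|\D_i\V-\hat\G_{i-1}\|_2^2 .
\]
The L-THR takes $\hat\G_i=\mathcal S_{\beta_i}(\D_i^T\hat\G_{i-1})$, where $\mathcal S_\beta(x)=\sign(x)\max\{|x|-\beta,0\}$ acts entrywise.
\end{defn}

The multipliers $\xi_i$ are positive,\footnote{If the recursion in Theorem \ref{thm:bp} gives $\xi_i=0$, the stage is a least-squares problem with exact data. It then defines an output only when its minimizer is unique. That minimizer is $\G_i$, and the proof goes through unchanged.} so minimizers exist. Our statements hold for every choice of them.

\section{First steps: a single layer}\label{sec:shallow}

The two properties we want from an estimate, no false atoms and a small error in each entry, say that it lies in a box.

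\begin{defn}[Box and Clipping]
For $\G$ with support $T$ and $r\ge0$, let
\[
B_r(\G)=\{\U:\ U_j=0\ \text{ for } j\notin T,\quad |U_j-\Gamma_j|\le r\ \text{ for } j\in T\}.
\]
The clipping of $\V$ is the vector $\U\in B_r(\G)$ in which $U_j$, for $j\in T$, is the point of $[\Gamma_j-r,\Gamma_j+r]$ nearest to $V_j$.
\end{defn}

Counting non-zeros and using the Cauchy--Schwarz inequality, every $\U\in B_r(\G)$ satisfies
\begin{equation}\label{eq:box}
\|\U-\G\|_{2,\infty}^\pat\le r\sqrt{\|\G\|_{0,\infty}^\pat},
\qquad
|\w^T(\U-\G)|\le r\,\|\w\|_2\sqrt{\|\G\|_0}.
\end{equation}
The first bound controls the noise handed to the next layer, and the second controls the classifier. It remains to place the BP solution in a small box.

\begin{lem}[Clipping Lowers the BP Objective]\label{lem:clip}
Let $\Y=\D\G+\E$ with $\|\E\|_{2,\infty}^\pat\le\epsilon$, $k=\|\G\|_{0,\infty}^\str$ and $\mu=\mu(\D)$. Let $F(\V)=\xi\|\V\|_1+\frac12\|\D\V-\Y\|_2^2$, and suppose that $r\ge0$ satisfies
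\begin{equation}\label{eq:window}
\epsilon+k\mu r\ <\ \xi\ <\ r-(k-1)\mu r-\epsilon .
\end{equation}
If $\V\notin B_r(\G)$ and $\U$ is its clipping, then $F(\U)<F(\V)$. In particular, every minimizer of $F$ lies in $B_r(\G)$.
\end{lem}

\begin{cor}[Stability of One BP Stage]\label{cor:bp}
In the notation of Lemma \ref{lem:clip}, if $k\le\frac13(1+\frac1\mu)$ and $\xi=4\epsilon>0$, then every minimizer of $F$ lies in $B_{7.5\epsilon}(\G)$.
\end{cor}

Both are proved in Appendix \ref{app:clip}. Each half of \eqref{eq:window} closes one way of leaving the box. The left one says that activating a false atom costs more in the penalty than it can gain in the fit. The right one says that moving a true coefficient beyond distance $r$ costs more in the fit than it can gain in the penalty.

The conclusion of Corollary \ref{cor:bp} is due to Papyan, Sulam and Elad \cite{PSE}; our contribution is the proof. The shortest earlier route that we know is the primal--dual witness method of Fuchs \cite{fuchs}, Tropp \cite{tropp} and Wainwright \cite{wainwright}. It solves an auxiliary problem restricted to $T$, derives its subgradient optimality conditions, and bounds its error through the restricted Gram matrix. It then checks strict dual feasibility outside $T$, and finally shows that the full problem has no other minimizer. We keep the coherence estimate \eqref{eq:coh}, which that route also needs, but have no auxiliary problem, optimality conditions or uniqueness step. The reason is that a clipped vector has the right support and a small error \emph{by construction}, so \eqref{eq:coh} applies to it at once.

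Other ingredients have precedents too. Comparing a minimizer with a truncation of itself is the classical way to prove maximum principles in the calculus of variations, associated with Stampacchia \cite{KS}. Comparing it with $\G$ is the ``basic inequality'' of Lasso theory, which underlies the entrywise bounds of Lounici \cite{lounici} under global sparsity. Estimates like \eqref{eq:coh} were used by Maleki \cite{maleki} and Chen et al.\ \cite{chen} to follow the supports and errors of thresholding iterates. Passing from iterates to all BP minimizers would require a further fixed-point or convergence argument, together with uniqueness. We have not seen clipping used to prove the present guarantee.

Szeghy et al.\ \cite{szeghy} extended the stability theory to group penalties and sharpened its constants. For the $\ell_1$ penalty they allow $k\le\frac c2(1+\frac1\mu)$ with $0<c<1$, and bound the entrywise error by $2\xi/(1+\mu)$ when $\xi=\epsilon/(1-c)$. Lemma \ref{lem:clip} gives this bound for every $\xi>\epsilon/(1-c)$, though not at the endpoint: for $r=2\xi/(1+\mu)$ we have $k\mu r\le c\xi$, and both halves of \eqref{eq:window} follow from $\epsilon+c\xi<\xi$.

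\section{Robustness bounds for the layered classifiers}\label{sec:deep}

Applying Corollary \ref{cor:bp} once per layer yields the main theorem.

\begin{thm}[Stable Binary Classification of the L-BP \cite{RASE}]\label{thm:bp}
Let $\X$ be an ML-CSC signal and let $\Y=\X+\E$ with $\|\E\|_{2,\infty}^\pat\le\epsilon_0$. Run the L-BP on $\Y$, and assume that for $1\le i\le K$
\begin{enumerate}[\quad a)]
\item $\|\G_i\|_{0,\infty}^\str\le\frac13\Big(1+\frac1{\mu(\D_i)}\Big)$;
\item $\xi_i=4\epsilon_{i-1}$, where $\epsilon_i=\epsilon_0\cdot7.5^i\prod_{l=1}^i\sqrt{\|\G_l\|_{0,\infty}^\pat}$; and
\item $\OB>7.5\,\|\w\|_2\sqrt{\|\G_K\|_0}\ \epsilon_{K-1}$.
\end{enumerate}
Then $\sign f(\hat\G_K)=\sign f(\G_K)$.
\end{thm}

This contains the statement in \cite{RASE}. There the sequence $\epsilon_i$ is built from $\|\E\|_{2,\infty}^\pat$, which is the case $\epsilon_0=\|\E\|_{2,\infty}^\pat$. Also, condition (c) appears there with $\epsilon_K$ in place of $\epsilon_{K-1}$. That version implies ours, since $\epsilon_K\ge7.5\epsilon_{K-1}$ when $\G_K\ne0$, and the two agree when $\G_K=0$. The saving comes from bookkeeping and not from the new lemma.

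The theorem also holds for the non-negative L-BP, in which all $\G_i\ge0$ and each stage minimizes over $\V\ge0$. In that case the clipping of a non-negative vector is non-negative, so the same proof applies.

We turn to the forward pass. Here no optimization is involved, and \eqref{eq:coh} alone places the estimate in a box. The argument is the standard one \cite{PRE}, and we include it so that both sides of the comparison in \cite{RASE} are proved here.

\begin{thm}[Stable Binary Classification of the L-THR \cite{RASE}]\label{thm:thr}
Let $\X$ be an ML-CSC signal and let $\Y=\X+\E$ with $\|\E\|_{2,\infty}^\pat\le\epsilon_0$. Run the L-THR on $\Y$, and put $k_i=\|\G_i\|_{0,\infty}^\str$,
\[
r_i=\epsilon_{i-1}+(k_i-1)\mu(\D_i)\|\G_i\|_\infty+\beta_i,
\qquad
\epsilon_i=r_i\sqrt{\|\G_i\|_{0,\infty}^\pat}.
\]
Assume that for $1\le i\le K$
\begin{enumerate}[\quad a)]
\item $\beta_i>\epsilon_{i-1}+k_i\,\mu(\D_i)\|\G_i\|_\infty$; and
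\item $\OB>\|\w\|_2\sqrt{\|\G_K\|_0}\ r_K$.
\end{enumerate}
Then $\sign f(\hat\G_K)=\sign f(\G_K)$.
\end{thm}

The statement in \cite{RASE} has additional hypotheses, which ensure that no true atom is lost and are not needed for the label. In each layer they amount to
\[
\epsilon+k\mu|\Gamma^{\max}|\ <\ \beta\ <\ |\Gamma^{\min}|-(k-1)\mu|\Gamma^{\max}|-\epsilon,
\]
where $|\Gamma^{\min}|$ and $|\Gamma^{\max}|$ are the extreme non-zero magnitudes in $\G$. Replacing both magnitudes by $r$ gives exactly \eqref{eq:window}. This explains the advantage of the L-BP guarantee. For thresholding the scale is imposed by the signal, while for BP it is a free parameter that can be taken proportional to the noise.

\section{Conclusions}\label{sec:conc}

The stability of the L-BP follows from the coherence estimate that already governs the forward pass, applied to a clipped vector. As in \cite{RASE}, the dictionaries and the classifier are assumed known, and the error bounds grow with the depth. It would be interesting to see whether clipping also simplifies the analysis of pursuits that treat all layers jointly.

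\appendix

\section{Proof of Lemma \ref{lem:clip} and Corollary \ref{cor:bp}: stability of one BP stage}\label{app:clip}

\begin{proof}[Proof of Lemma \ref{lem:clip}]
Put $\Z=\V-\U\ne0$ and $g_j=\dd_j^T(\D\U-\Y)=\dd_j^T\big(\D(\U-\G)-\E\big)$. Expanding the square,
\[
F(\V)-F(\U)=\tfrac12\|\D\Z\|_2^2+\sum_{j:\,Z_j\ne0}\Big[\,g_jZ_j+\xi\big(|V_j|-|U_j|\big)\Big].
\]
We bound each bracket by applying \eqref{eq:coh} to $\vv=\U-\G$.
\begin{itemize}
\item If $j\notin T$, then $U_j=v_j=0$ and $V_j=Z_j$. The bracket is at least $\big(\xi-\epsilon-k\mu r\big)|Z_j|$.
\item If $j\in T$, then the entry was clipped, so $v_j=r\sign(Z_j)$. Since $|V_j|-|U_j|\ge-|Z_j|$, the bracket is at least $\big(r-(k-1)\mu r-\epsilon-\xi\big)|Z_j|$.
\end{itemize}
Both bounds are positive by \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bp}]
Let $7.5<t<9$ and $r=t\epsilon/(1+\mu)$. The sparsity condition gives $k\mu r\le t\epsilon/3$, so
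\[
\epsilon+k\mu r\le\big(1+\tfrac t3\big)\epsilon\ <\ 4\epsilon\ <\ \big(\tfrac{2t}3-1\big)\epsilon\le(1+\mu)r-k\mu r-\epsilon .
\]
This is \eqref{eq:window}. Every minimizer therefore lies in $B_r(\G)\subseteq B_{t\epsilon}(\G)$, and we let $t\downarrow7.5$.
\end{proof}

\section{Proof of Theorem \ref{thm:bp}: stable binary classification of the L-BP}\label{app:bp}

\begin{proof}
We show by induction that $\E_i=\hat\G_i-\G_i$ satisfies $\|\E_i\|_{2,\infty}^\pat\le\epsilon_i$. For $i=0$ this is assumed. Stage $i$ receives $\hat\G_{i-1}=\D_i\G_i+\E_{i-1}$, so by (a), (b) and Corollary \ref{cor:bp} its output lies in $B_{r_i}(\G_i)$ with $r_i=7.5\epsilon_{i-1}$. The first bound in \eqref{eq:box} then gives $\|\E_i\|_{2,\infty}^\pat\le\epsilon_i$. At the last layer, the second bound in \eqref{eq:box} and (c) give
\[
yf(\hat\G_K)\ \ge\ \OB-r_K\|\w\|_2\sqrt{\|\G_K\|_0}\ >\ 0 .\qedhere
\]
\end{proof}

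\section{Proof of Theorem \ref{thm:thr}: stable binary classification of the L-THR}

\begin{proof}
Suppose that $\hat\G_{i-1}=\D_i\G_i+\E_{i-1}$ with $\|\E_{i-1}\|_{2,\infty}^\pat\le\epsilon_{i-1}$, and apply \eqref{eq:coh} to $\vv=\G_i$. Outside the support of $\G_i$, the entries of $\D_i^T\hat\G_{i-1}$ are smaller than $\beta_i$ in magnitude by (a), so they are set to zero. On the support they are within $r_i-\beta_i$ of the entries of $\G_i$, and thresholding moves them by at most $\beta_i$. Hence $\hat\G_i\in B_{r_i}(\G_i)$. As in Appendix \ref{app:bp}, the first bound in \eqref{eq:box} continues the induction, and the second, with (b), gives $yf(\hat\G_K)>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{chen}
X.~Chen, J.~Liu, Z.~Wang, and W.~Yin.
Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds.
\emph{NeurIPS}, 2018. arXiv:1808.10038.

\bibitem{fuchs}
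J.-J. Fuchs.
Recovery of exact sparse representations in the presence of bounded noise.
\emph{IEEE Trans. Inform. Theory}, 51(10):3601--3608, 2005.

\bibitem{goodfellow}
I.~J. Goodfellow, J.~Shlens, and C.~Szegedy.
Explaining and harnessing adversarial examples.
\emph{ICLR}, 2015.

\bibitem{KS}
D.~Kinderlehrer and G.~Stampacchia.
\emph{An Introduction to Variational Inequalities and Their Applications}.
Academic Press, 1980.

\bibitem{lounici}
K.~Lounici.
Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators.
\emph{Electron. J. Stat.}, 2:90--102, 2008.

\bibitem{maleki}
A.~Maleki.
Coherence analysis of iterative thresholding algorithms.
arXiv:0904.1193, 2009.

\bibitem{PRE}
V.~Papyan, Y.~Romano, and M.~Elad.
Convolutional neural networks analyzed via convolutional sparse coding.
\emph{J. Mach. Learn. Res.}, 18(83):1--52, 2017.

\bibitem{PSE}
V.~Papyan, J.~Sulam, and M.~Elad.
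Working locally thinking globally: Theoretical guarantees for convolutional sparse coding.
\emph{IEEE Trans. Signal Process.}, 65(21):5687--5701, 2017.

\bibitem{RASE}
Y.~Romano, A.~Aberdam, J.~Sulam, and M.~Elad.
Adversarial noise attacks of deep learning architectures -- stability analysis via sparse-modeled signals.
arXiv:1805.11596, 2018.

\bibitem{szegedy}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus.
Intriguing properties of neural networks.
\emph{ICLR}, 2014.

\bibitem{szeghy}
D.~Szeghy, M.~Aslan, \'A.~F\'othi, B.~M\'esz\'aros, Z.~\'A. Milacski, and A.~L\H{o}rincz.
Structural extensions of basis pursuit: Guarantees on adversarial robustness.
arXiv:2205.08955, 2022.

\bibitem{tropp}
J.~A. Tropp.
Just relax: Convex programming methods for identifying sparse signals in noise.
\emph{IEEE Trans. Inform. Theory}, 52(3):1030--1051, 2006.

\bibitem{troppcorr}
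J.~A. Tropp.
Corrigendum in ``Just relax: Convex programming methods for identifying sparse signals in noise''.
\emph{IEEE Trans. Inform. Theory}, 55(2), 2009.

\bibitem{wainwright}
M.~J. Wainwright.
Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Trans. Inform. Theory}, 55(5):2183--2202, 2009.

\end{thebibliography}

\end{document}
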